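# A Short Proof of the Asymptotics of AIC, BIC, and RMSEA for Model Selection in Structural Equation Modeling

Claude

*Autonomous unpublished manuscript*

Huang (2017) described the large-sample behavior of AIC, BIC, and the RMSEA for selecting among possibly misspecified structural equation models. We derive these results from one deterministic expansion of the minimum discrepancy, obtained by completing a square. The setting is a finite set of smooth, identified models, a fixed smooth discrepancy function, and asymptotically normal sample covariances. The proof needs neither the sampling distribution of the parameter estimates nor a weighted chi-square representation. The consistency statements are proved under the original conditions. The inconsistency statements are false as originally worded, and we prove them under two assumptions that the original argument also uses: a nondegenerate tie between models and a bound on random penalties. When the sample covariances have a nonsingular limiting covariance matrix, nondegeneracy is necessary as well as sufficient for the inconsistency of AIC and BIC. It is then automatic for correct models, and for maximum likelihood or fixed-weight least squares with full-rank model Jacobians. Four examples show why the qualifications are needed.

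Key words: structural equation modeling, model selection, information criteria, root-mean-square error of approximation, minimum discrepancy function.

## 1. Introduction

Applications of structural equation modeling (SEM) often compare several theories of one covariance matrix and retain the model that minimizes a criterion. Common choices are AIC (Akaike, 1974), BIC (Schwarz, 1978), and the root-mean-square error of approximation (RMSEA; Steiger & Lind, 1980). Because the data are seldom normal and the candidates are seldom correct, it is useful to know what these criteria select when neither assumption holds.

For misspecified likelihood models, this question was studied by Nishii (1988) and Sin and White (1996). Hong and Preston (2012) showed that BIC can be consistent in nested comparisons and inconsistent in non-nested ones. In SEM, Huang (2017) answered the question for general discrepancy functions. AIC and BIC both settle on the models with the smallest population discrepancy. Among those models, BIC finds the most parsimonious if all imply the same covariance matrix, whereas AIC may continue to overfit. Recently, Nguyen and Hirose (2026) used empirical-process localization to prove strong consistency of BIC in factor analysis. Their theorem allows singular parameterizations, but it is confined to the Gaussian likelihood and to the consistency side of the problem.

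Huang's proof adapts the theory of Vuong (1989). It imports the consistency and asymptotic normality of the parameter estimates, forms the joint sandwich covariance matrix of the estimates from two models, and represents the difference in fit by a weighted sum of chi-square variables. The first goal of this study is to remove these steps. The minimum discrepancy is a nonrandom function of the sample covariances, and all four of Huang's theorems can be read from its Taylor polynomial. The only limit theorems needed are the continuous mapping, Slutsky, and portmanteau theorems.

The expansion itself is classical in sensitivity analysis (Shapiro, 1985; Bonnans & Shapiro, 2000). Its proof below uses the familiar device of completing the square in a local quadratic approximation (e.g., van der Vaart, 1998, Chapter 16). The pairwise comparison of models, the first-order delta method, and the treatment of the truncation in the RMSEA follow Huang. Our contribution is the shorter route through these ingredients.

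The second goal is to close a gap. The original proofs of inconsistency take for granted that a certain limiting variable exceeds a threshold with positive probability. This can fail, and the conclusions can fail with it. We state the required condition and verify it in the standard cases by a convexity argument and a dimension count.

## 2. Notations and Settings

Let $\mathcal M\subset\mathbb R^{P^*}$, $P^*=P(P+1)/2$, be the open set of half-vectorized positive definite $P\times P$ matrices. The population covariance vector is $\sigma^0\in\mathcal M$, and $s$ is its sample counterpart based on $N$ observations.

**Definition 1.** A model $\alpha$ is a map $\sigma_\alpha:\Theta_\alpha\to\mathcal M$ with $\Theta_\alpha\subset\mathbb R^{|\alpha|}$. A discrepancy function is a map $\mathcal D:\mathcal M\times\mathcal M\to[0,\infty)$ that vanishes exactly when its arguments agree. The minimum discrepancy function of $\alpha$ is

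$$V_\alpha(\sigma)=\min_{\theta\in\Theta_\alpha}\mathcal D(\sigma_\alpha(\theta),\sigma).$$

We write $\hat{\mathcal D}(\alpha)=V_\alpha(s)$ and $\mathcal D^*(\alpha)=V_\alpha(\sigma^0)$, and call $\alpha$ *correct* if $\mathcal D^*(\alpha)=0$.

The main examples are the maximum likelihood (ML) discrepancy $\operatorname{tr}(X^{-1}\Sigma)-\log|X^{-1}\Sigma|-P$ and the least squares (LS) discrepancy $(x-\sigma)^TW(x-\sigma)$ with a fixed positive definite $W$. Here $X$ and $\Sigma$ are the matrices corresponding to $x$ and $\sigma$.

**Definition 2.** For a possibly random sequence $k_N$ and $df(\alpha)=P^*-|\alpha|$, let

$$IC_{k_N}(\alpha)=\hat{\mathcal D}(\alpha)+k_N|\alpha|,\qquad RMSEA_N(\alpha)=\sqrt{\max\left\{\frac{\hat{\mathcal D}(\alpha)}{df(\alpha)}-\frac1N,\,0\right\}}.$$

AIC has $k_N=2/N$, and BIC has $k_N=(\log N)/N$. Whenever the RMSEA is used, $df(\alpha)>0$. The two-stage rule of Preacher, Zhang, Kim, and Mels (2013) retains the models with $RMSEA_N(\alpha)\le c$ and selects one with the fewest parameters.

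Within the candidate set $\mathcal A$, let $\mathcal A_d$ be the set of minimizers of $\mathcal D^*(\alpha)$. Let $\mathcal A_e$ be the set of minimizers of the population RMSEA $\{\mathcal D^*(\alpha)/df(\alpha)\}^{1/2}$, and let $\mathcal A_c$ contain the models whose population RMSEA is at most $c$. The members of these sets with the fewest parameters form $\mathcal A_d^*$, $\mathcal A_e^*$, and $\mathcal A_c^*$. The following conditions are assumed throughout.

*Condition A.* $\mathcal A$ is finite, $\mathcal A_d^*=\{\alpha_d^*\}$, and $\mathcal A_e^*=\{\alpha_e^*\}$.

*Condition B.* $Z_N=\sqrt N(s-\sigma^0)$ converges in law to $Z\sim N(0,\Gamma)$.

*Condition C.* Each $\sigma_\alpha$ is twice continuously differentiable.

*Condition D.* $\mathcal D$ is twice continuously differentiable.

*Condition E.* Each $\Theta_\alpha$ is compact. The function $\mathcal D(\sigma_\alpha(\cdot),\sigma^0)$ has a unique minimizer $\theta_\alpha^*$, which is interior, and its Hessian $F_\alpha$ there is nonsingular.

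These are the conditions of Huang (2017), except that no estimator of $\Gamma$ is required and Condition E is imposed only at the true $\sigma^0$. (It cannot hold at every covariance vector, since it fails at the image of a boundary point of $\Theta_\alpha$.) By Condition B, $s\in\mathcal M$ with probability tending to one, so the selection made outside this event is immaterial.

We call $\sigma^*(\alpha)=\sigma_\alpha(\theta_\alpha^*)$ the *fit* of $\alpha$. Let $g(x)$ and $H(x)$ be the gradient and Hessian of $\mathcal D(x,\cdot)$ at $\sigma^0$, and let $J_\alpha=\partial^2\mathcal D(\sigma_\alpha(\theta),\sigma)/\partial\theta\,\partial\sigma^T$ at $(\theta_\alpha^*,\sigma^0)$. Put

$$g_\alpha=g(\sigma^*(\alpha)),\qquad Q_\alpha(h)=\tfrac12(J_\alpha h)^TF_\alpha^{-1}(J_\alpha h),\qquad q_\alpha(h)=\tfrac12h^TH(\sigma^*(\alpha))h-Q_\alpha(h),$$

with $Q_\alpha=0$ if $|\alpha|=0$. Lemma 1 in the Appendix shows that $g_\alpha^Th$ and $q_\alpha(h)$ are the linear and quadratic terms of $V_\alpha(\sigma^0+h)$.

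**Definition 3.** For an information criterion, let $\beta=\alpha_d^*$, let $\alpha\in\mathcal A_d\setminus\beta$, and give every model the weight $w=1$. For the RMSEA, let $\beta=\alpha_e^*$, let $\alpha\in\mathcal A_e\setminus\beta$, and use $w=1/df$. In both cases $|\alpha|>|\beta|$, and the models are tied: $w_\beta\mathcal D^*(\beta)=w_\alpha\mathcal D^*(\alpha)$. Put

$$a=w_\beta g_\beta-w_\alpha g_\alpha,\qquad b=w_\beta q_\beta-w_\alpha q_\alpha.$$

The model $\alpha$ is a *rival of order 1* if $a^Tz>0$ for some $z$ in the column space of $\Gamma$. It is a *rival of order 2* if $a=0$ and $b(z)>0$ for some such $z$.

Finally, a random sequence $x_N$ is *capped* if $\mathbb P(x_N\le M)\to1$ for some constant $M$. Every bounded nonrandom sequence is capped.

## 3. Main Results

Theorems 1–4 are numbered as in Huang (2017), and their proofs are in the Appendix. The rival and cap hypotheses do not appear in the original statements, but the original proofs use both. Up to positive factors, $a^TZ$ and $b(Z)$ are the limits of the two statistics studied there. For a nonnegative penalty, the assertion that the relevant limit exceeds its threshold with positive probability forces $\alpha$ to be a rival. The cap is invoked there directly. Thus no case in which the original argument is valid is lost. We write $\liminf$ because this is what that argument bounds; the limit need not exist if $Nk_N$ oscillates.

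In the standard cases, every tied model is a rival.

**Proposition 1.** *Let $\Gamma$ be nonsingular, and let $\alpha$ and $\beta$ be as in Definition 3. Suppose that either*

*(i) the two models are correct, or*

*(ii) $\mathcal D$ is the ML or LS discrepancy and the Jacobian of $\sigma_\alpha$ at $\theta_\alpha^*$ has rank $|\alpha|$.*

*Then $\alpha$ is a rival, of order 1 if the two fits differ and of order 2 if they agree.*

**Theorem 1.** *Let $\hat\alpha_N$ minimize $IC_{k_N}$, where $k_N=O_{\mathbb P}(N^{-1})$. Then*

*(1) $\mathbb P(\hat\alpha_N\in\mathcal A_d)\to1$;*

*(2) if $\mathcal A_d\setminus\alpha_d^*$ contains a rival of order 1, or if it contains a rival of order 2 and $Nk_N$ is capped, then $\liminf\mathbb P(\hat\alpha_N\in\mathcal A_d\setminus\alpha_d^*)>0$.*

Theorem 1 covers AIC. In the cases of Proposition 1, AIC therefore overfits with nonvanishing probability whenever $\mathcal A_d$ has more than one member.

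**Theorem 2.** *Let $\hat\alpha_N$ minimize $IC_{k_N}$, where $\sqrt Nk_N=O_{\mathbb P}(1)$ and $Nk_N\to_P+\infty$. Then*

*(1) $\mathbb P(\hat\alpha_N\in\mathcal A_d)\to1$;*

*(2) if all models in $\mathcal A_d$ have the same fit, then $\mathbb P(\hat\alpha_N=\alpha_d^*)\to1$;*

*(3) if $\mathcal A_d\setminus\alpha_d^*$ contains a rival of order 1 and $\sqrt Nk_N$ is capped, then $\liminf\mathbb P(\hat\alpha_N\in\mathcal A_d\setminus\alpha_d^*)>0$.*

Theorem 2 covers BIC. In the cases of Proposition 1, BIC is consistent for $\alpha_d^*$ exactly when all the best models have the same fit.

*Remark 1.* When $\Gamma$ is nonsingular, the rival hypotheses are also necessary: AIC is inconsistent for $\alpha_d^*$ if and only if there is a rival, and BIC is inconsistent if and only if there is a rival of order 1.

**Theorem 3.** *Let $\hat\alpha_N$ minimize $RMSEA_N$. Then*

*(1) $\mathbb P(\hat\alpha_N\in\mathcal A_e)\to1$;*

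*(2) if $\mathcal A_e\setminus\alpha_e^*$ contains a rival, then $\liminf\mathbb P(\hat\alpha_N\in\mathcal A_e\setminus\alpha_e^*)>0$.*

**Theorem 4.** *Let $\hat\alpha_N$ be the result of the two-stage rule.*

*(1) If $\mathcal A_c=\emptyset$, the probability that no model is selected tends to one.*

*(2) If $\mathcal A_c\ne\emptyset$ and no model has population RMSEA equal to $c$, then $\mathbb P(\hat\alpha_N\in\mathcal A_c^*)\to1$.*

*Remark 2.* Replacing the LS weight $W$ by a consistent estimate $\hat W_N$ multiplies each $\hat{\mathcal D}(\alpha)$ by $1+o_{\mathbb P}(1)$. This leaves part (1) of Theorems 1–3 and all of Theorem 4 intact. It also preserves the other parts when the tied models are correct, because then $\hat{\mathcal D}(\alpha)=O_{\mathbb P}(N^{-1})$ by Lemma 1. For incorrect models, suppose that $(s,\hat W_N)$ jointly satisfies Condition B. The proofs of Theorems 1–4 then apply with $\hat W_N$ appended to $s$ and rivals defined in the enlarged space. Consistency of $\hat W_N$ alone is not enough, as Setting D below shows.

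## 4. Illustrations

Four exact examples show that the qualifications above cannot be omitted. Each has two candidates, a smaller model $\beta$ and a larger model $\alpha$, and satisfies Conditions A–E. The results are not used in the proofs.

In Setting A, $\Gamma$ is singular. The two observed variables are independent random signs, and the discrepancy is ML. Model $\beta$ is $\theta I$ and model $\alpha$ is $\operatorname{diag}(\theta_1,\theta_2)$, with all parameters in $[1/2,2]$. Both models are correct. The sample second moments about zero equal one, so both fitted matrices are $I$ and $\hat{\mathcal D}(\alpha)=\hat{\mathcal D}(\beta)$. Hence AIC selects $\beta$. So does the RMSEA, if equal values are resolved in favor of the smaller model. Theorems 1(2) and 3(2) therefore need more than a second optimal model.

In Setting B, $\Gamma$ is nonsingular. The data are $N(0,I_2)$, and the discrepancy is that of generalized least squares (Browne, 1974),

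$$\mathcal D(X,\Sigma)=\tfrac12\operatorname{tr}\{(I-X\Sigma^{-1})^2\},\qquad\text{for which}\qquad g(X)=X-X^2.$$

For $t=1/4$ or $t=1/2$, let $\beta$ be the fixed matrix $\operatorname{diag}(t,1-t)$, and let $\alpha$ be

$$X_\theta=\begin{pmatrix}1-t&\theta\\ \theta&t\end{pmatrix},\qquad|\theta|\le\tfrac14.$$

Since $\mathcal D(X_\theta,I)=\tfrac12\{t^2+(1-t)^2\}+\theta^2$, we have $\theta_\alpha^*=0$, and the models are tied. All these matrices have trace one, so the Cayley–Hamilton identity gives $g(X)=|X|\,I$. Consequently $a=0$ and $J_\alpha=0$. For $t=1/4$ the fits differ, yet BIC is consistent by Remark 1. For $t=1/2$ the fits agree and $b=0$, so AIC is consistent. The rival hypotheses in Theorems 1(2) and 2(3) are thus needed even with normal data and a standard discrepancy.

In Setting C, the penalty is random. For any two models tied in $\mathcal D^*$, the choice $k_N=|\hat{\mathcal D}(\beta)-\hat{\mathcal D}(\alpha)|+N^{-1}$ always selects $\beta$. By Lemma 2, it has the rate required in Theorem 1 when the fits agree. With $N^{-1/2}$ in place of $N^{-1}$, it has the rates required in Theorem 2 whether or not they agree. Hence neither cap can be dropped.

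In Setting D, the LS weight converges slowly, an issue known from misspecified moment models (Hall & Inoue, 2003). The data are $N(0,I_2)$. In half-vectorized form, $\beta$ is $(2,0,1)$ and $\alpha$ is $(2,\theta,1)$ with $|\theta|\le1$. Let $W=I_3$, and let $\hat W_N$ differ from $W$ by having $N^{-1/4}$ in positions $(1,2)$ and $(2,1)$. The fits agree, but with probability tending to one

$$\hat{\mathcal D}(\beta)-\hat{\mathcal D}(\alpha)=\{N^{-1/4}(2-s_1)-s_2\}^2=N^{-1/2}\{1+o_{\mathbb P}(1)\}.$$

This exceeds the BIC penalty, so BIC eventually selects $\alpha$.

## 5. Discussion

The behavior of the criteria is governed by the first three Taylor terms of $V_\alpha$. The constant term determines the optimal sets. The linear term fluctuates at the rate $N^{-1/2}$, which the BIC penalty cannot overcome, but it cancels between models with the same fit. The quadratic term fluctuates at the rate $N^{-1}$, which the BIC penalty overcomes and the AIC penalty does not. To prove inconsistency, it suffices to find one direction of sampling error that favors the larger model.

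The results concern a fixed population, finitely many candidates, and regular minimizers. They give no finite-sample guarantee. They also do not cover singular models, such as factor models with redundant factors; for these, see Nguyen and Hirose (2026).

## Appendix

The four theorems rest on two lemmas, the first of which involves no probability.

**Lemma 1.** *For each $\alpha$, as $h\to0$,*

$$V_\alpha(\sigma^0+h)=\mathcal D^*(\alpha)+g_\alpha^Th+q_\alpha(h)+o(\|h\|^2).$$

*Proof of Lemma 1.* Write $f(u,h)=\mathcal D(\sigma_\alpha(\theta_\alpha^*+u),\sigma^0+h)$ and omit the subscript $\alpha$. By Condition E, $\partial f/\partial u$ vanishes at the origin and $F$ is positive definite. With $v=u+F^{-1}Jh$, Taylor's formula gives

$$\begin{aligned}f(u,h)-f(0,h)&=\tfrac12u^TFu+u^TJh+o(\|u\|^2+\|h\|^2)\\&=\tfrac12v^TFv-Q(h)+o(\|v\|^2+\|h\|^2).\end{aligned}$$

Taking $v=0$ shows that $V(\sigma^0+h)\le f(0,h)-Q(h)+o(\|h\|^2)$.

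For the reverse inequality, let $u$ minimize $f(\cdot,h)$. As $h\to0$, every limit point of $u$ minimizes $f(\cdot,0)$, so $u\to0$ by compactness and uniqueness. The display therefore applies, and $\tfrac12v^TFv$ absorbs the term $o(\|v\|^2)$. Hence $V(\sigma^0+h)=f(0,h)-Q(h)+o(\|h\|^2)$. Expanding $f(0,h)$ to second order completes the proof. □

**Lemma 2.** *For $\alpha$ and $\beta$ as in Definition 3, let $\psi_N=w_\beta\hat{\mathcal D}(\beta)-w_\alpha\hat{\mathcal D}(\alpha)$.*

*(1) $\sqrt N\psi_N=a^TZ_N+o_{\mathbb P}(1)$. If $a=0$, then $N\psi_N=b(Z_N)+o_{\mathbb P}(1)$.*

*(2) If $\alpha$ is a rival of order $j$, then $\liminf\mathbb P(N^{j/2}\psi_N>M)>0$ for every $M$.*

*Proof of Lemma 2.* Part (1) is Lemma 1 at $h=Z_N/\sqrt N$, the constant terms canceling because of the tie. It follows that $N^{j/2}\psi_N$ converges in law to $\ell(Z)$, where $\ell(z)=a^Tz$ for $j=1$ and $\ell=b$ for $j=2$. The function $\ell$ is homogeneous and is positive somewhere on the column space of $\Gamma$, which is the support of $Z$. The open set $\{\ell>M\}$ therefore meets that support, and the portmanteau theorem gives (2). □

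*Proof of Theorem 1.* (1) By Lemma 1 and $k_N\to_P0$, we have $IC_{k_N}(\alpha)\to_P\mathcal D^*(\alpha)$ for every $\alpha$. Since $\mathcal A$ is finite, all strict inequalities between these limits hold in the sample with probability tending to one.

(2) Let $\alpha$ be a rival of order $j$, and put $m=|\alpha|-|\beta|\ge1$. Then $IC_{k_N}(\beta)-IC_{k_N}(\alpha)=\psi_N-mk_N$. The sequence $N^{j/2}k_N$ is capped, say by $M$; for $j=1$ this holds because it tends to zero in probability. Thus

$$\mathbb P(\hat\alpha_N\in\mathcal A_d\setminus\beta)\ge\mathbb P(N^{j/2}\psi_N>mM)-\mathbb P(N^{j/2}k_N>M)-\mathbb P(\hat\alpha_N\notin\mathcal A_d).\tag{A1}$$

The last two terms tend to zero, and Lemma 2(2) applies to the first. □

*Proof of Theorem 2.* Since $k_N\to_P0$, part (1) follows as before. In part (2), equal fits give $a=0$. Hence $N\psi_N=O_{\mathbb P}(1)$ by Lemma 2(1), while $mNk_N\to_P+\infty$. So $\beta$ has a smaller criterion value than every other member of $\mathcal A_d$ with probability tending to one. Part (3) is (A1) with $j=1$. □

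*Proof of Theorem 3.* Each $RMSEA_N(\alpha)$ converges in probability to its population value, which gives (1). For (2), let $\alpha$ be a rival of order $j$. If $N^{j/2}\psi_N>1$, then $\psi_N>1/N$, that is,

$$\frac{\hat{\mathcal D}(\beta)}{df(\beta)}-\frac1N>\frac{\hat{\mathcal D}(\alpha)}{df(\alpha)}\ge0.$$

On this event $RMSEA_N(\beta)>RMSEA_N(\alpha)$. Lemma 2(2) and part (1) complete the proof. □

*Proof of Theorem 4.* In both cases no population RMSEA equals $c$. With probability tending to one, the first stage therefore retains exactly $\mathcal A_c$. The second stage only counts parameters. □

The theorems are now proved. It remains to justify Remark 1 and Proposition 1. In both, $\Gamma$ is nonsingular, so its column space is $\mathbb R^{P^*}$.

*Proof of Remark 1.* Sufficiency is given by Theorems 1(2) and 2(3). If there is no rival of order 1, then $a=0$ for every $\alpha\in\mathcal A_d\setminus\beta$, and the proof of Theorem 2(2) shows that BIC is consistent. If there is no rival at all, then also $b\le0$. Hence $N\psi_N\le o_{\mathbb P}(1)$, which is below the AIC threshold $2m$ with probability tending to one. □

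*Proof of Proposition 1.* For ML and LS, $g$ is a diffeomorphism onto a convex set containing $0$, and $\mathcal D(x,\sigma^0)=\Phi(g(x))$ for a strictly convex $\Phi$ with $\Phi(0)=0$. Indeed, for LS,

$$g(x)=2W(\sigma^0-x),\qquad\Phi(g)=\tfrac14g^TW^{-1}g,$$

and for ML, in matrix form,

$$g(X)=X^{-1}-(\Sigma^0)^{-1},\qquad\Phi(g)=\operatorname{tr}(g\Sigma^0)-\log|I+g\Sigma^0|.$$

*Case A: the fits differ.* Then the models are incorrect, so (ii) holds. Put $\tau=w_\beta/w_\alpha\in(0,1]$. If $a=0$, then $g_\alpha=\tau g_\beta$, and the tie gives $\Phi(\tau g_\beta)=\tau\Phi(g_\beta)$. Strict convexity forces $\tau=1$ or $g_\beta=0$. Either way $g_\alpha=g_\beta$, contradicting the injectivity of $g$. Hence $a\ne0$.

*Case B: the fits agree.* Then $g_\alpha=g_\beta$, and the tie implies that the weights are equal or both models are correct. For correct models $g_\alpha=0$, because $\sigma^0$ minimizes $\mathcal D(\sigma^0,\cdot)$. In either case $a=0$.

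Let $\Delta$ be the Jacobian of $\sigma_\alpha$ at $\theta_\alpha^*$. We construct a subspace $L$ of dimension $|\alpha|$ on which $J_\alpha$ is injective and $(w_\beta-w_\alpha)q_\alpha$ vanishes.

If the models are incorrect, the weights are equal and (ii) holds. The matrix $J_\alpha=\{g'(\sigma^*(\alpha))\Delta\}^T$ then has rank $|\alpha|$, and we take $L$ to be its row space.

If the models are correct, take $L$ to be the column space of $\Delta$. Since $V_\alpha(\sigma_\alpha(\theta))=0$ for all $\theta$, Lemma 1 shows that $q_\alpha=0$ on $L$. Moreover, the gradient of $\mathcal D(\sigma_\alpha(\cdot),\sigma_\alpha(\theta))$ vanishes at every interior $\theta$. Differentiating this identity at $\theta_\alpha^*$ gives $J_\alpha\Delta=-F_\alpha$. As $F_\alpha$ is nonsingular, $L$ has the required properties.

The matrix $J_\beta$ has only $|\beta|<|\alpha|$ rows, so $J_\beta z=0$ for some nonzero $z\in L$. The terms involving $H$ cancel because the fits agree, and

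$$b(z)=w_\beta\{q_\beta(z)-q_\alpha(z)\}=w_\beta Q_\alpha(z)>0.\qquad\square$$

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, *19*, 716–723.

Bonnans, J. F., & Shapiro, A. (2000). *Perturbation analysis of optimization problems*. New York, NY: Springer.

Browne, M. W. (1974). Generalized least squares estimators in the analysis of covariance structures. *South African Statistical Journal*, *8*, 1–24.

Hall, A. R., & Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. *Journal of Econometrics*, *114*, 361–394.

Hong, H., & Preston, B. (2012). Bayesian averaging, prediction and nonnested model selection. *Journal of Econometrics*, *167*, 358–369.

Huang, P.-H. (2017). Asymptotics of AIC, BIC, and RMSEA for model selection in structural equation modeling. *Psychometrika*, *82*, 407–426.

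Nguyen, H. D., & Hirose, K. (2026). *Consistency of the Bayesian information criterion for model selection in exploratory factor analysis*. arXiv:2604.07998.

Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. *Journal of Multivariate Analysis*, *27*, 392–403.

Preacher, K. J., Zhang, G., Kim, C., & Mels, G. (2013). Choosing the optimal number of factors in exploratory factor analysis: A model selection perspective. *Multivariate Behavioral Research*, *48*, 28–56.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*, *6*, 461–464.

Shapiro, A. (1985). Second order sensitivity analysis and asymptotic theory of parametrized nonlinear programs. *Mathematical Programming*, *33*, 280–299.

Sin, C.-Y., & White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics*, *71*, 207–225.

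Steiger, J. H., & Lind, J. C. (1980). *Statistically based tests for the number of common factors*. Paper presented at the meeting of the Psychometric Society, Iowa City, IA.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, *57*, 307–333.
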